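# Local Linear Quantile Smoothers for Discrete Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local linear quantile smoother is studied for an integer-valued response and one covariate. The model is smooth, and the quantile function has an interior jump at which a conditional probability crosses the quantile level with nonzero slope. For symmetric unimodal kernels with finite variance, and nonrandom bandwidths with $h\to0$ and $nh\to\infty$, we bound the integrated absolute error, truncated at one, from above and below. The rate depends on the tail of the kernel. The best rate is $n^{-1/3}$ for a compactly supported kernel and $n^{-1/3}(\log n)^{-1/6}$ for the normal kernel. No kernel and bandwidth in the class reach the rate $n^{-2/5}$ of the local constant smoother. For compactly supported and normal kernels we find the exact asymptotic error, and show that the jump is split into two half jumps. With a compactly supported kernel, the lost rate is not recovered by a higher degree. Nor is it recovered by rounding or jittering, if the two values at the jump have unequal probabilities. It is recovered by smoothing indicators of the response.

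## 1 Introduction

This paper concerns the estimation of conditional quantiles of counts. Fan and Gijbels (1991) recommend local linear over local constant fitting, and show that the least squares version works for Binary and Poisson responses. They then replace squared loss by other convex losses, in order to estimate medians, quantiles and prediction intervals. We ask what happens when these two uses of the method are combined. Is the local linear quantile smoother still the better choice when the response is discrete?

*Key words and phrases.* Binary response; conditional quantile functions; jittering; kernel tails; local linear smoothers; Poisson regression.

For a response with a positive conditional density, the estimator is well understood. See Chaudhuri (1991), Fan, Hu and Truong (1994), Yu and Jones (1998) and Guerre and Sabbah (2012). In that setting Yu and Jones (1997) compare local constant and local linear fits, which have the same rate at interior points. For counts, the usual approach is to restore continuity first, by adding uniform noise (Machado and Santos Silva (2005)) or by passing to mid-quantiles (Geraci and Farcomeni (2022)). We know of no earlier rate for the local linear smoother as an estimator of the integer-valued quantile function, with or without added noise.

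It turns out that the usual ranking is reversed. We work with a smooth model having a regular jump, a symmetric unimodal kernel with finite variance, and a nonrandom bandwidth with $h\to0$ and $nh\to\infty$. For every such kernel and bandwidth, the local linear smoother has asymptotic efficiency zero relative to a suitably tuned local constant smoother. This holds at each fixed distribution satisfying the conditions, and not only in a worst case.

The reason is that the quantile loss is linear between consecutive integers. Near a jump, the fitted line therefore tilts until it meets the data in the tails of the kernel. As a result, the tail of the kernel governs the rate of convergence. Every exponent between $1/3$ and $2/5$ occurs, but $2/5$ does not.

The exponents $1/3$ and $2/5$ also arise for the maximum score estimator and its smoothed version (Kim and Pollard (1990), Horowitz (1992)). There the slower rate comes from a discontinuous criterion. Here the criterion is convex, and the slower rate comes from a bias.

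Section 2 gives the rates and the exact asymptotic error. Section 3 examines four modifications of the estimator. Some open problems are listed in Section 4, and all proofs are in Section 5.

## 2 Local Linear Quantile Smoothers for Counts

### 2.1 The Model and the Estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f_X$ on $[0,1]$ and $Y$ is integer-valued. Fix $p\in(0,1)$, and put
$$F_i(x)=P(Y\le i\mid X=x),\qquad q(x)=\min\{i:F_i(x)\ge p\}.$$
We examine one jump of $q$ at a time. After shifting $Y$ by an integer and, if needed, reversing the $x$-axis, we may take the jump to be from 0 to 1. The following conditions are assumed throughout the paper.

**Condition 1.** On $[0,1]$, $f_X$ is positive, $f_X$ and $F_0$ are twice continuously differentiable, and the $F_i$ have a common Lipschitz constant.

**Condition 2.** $I\subset(0,1)$ is a compact interval on which $F_{-1}<p<F_1$. The equation $F_0(x)=p$ has exactly one solution $x_0$ in $I$. This point is interior to $I$, and $\tau=-F_0'(x_0)>0$.

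**Condition 3.** The kernel $K$ is a bounded symmetric density with finite variance, nonincreasing on $[0,\infty)$. The bandwidth $h=h_n$ is nonrandom, $h\to0$ and $nh\to\infty$.

Thus $q(x)=1\{x>x_0\}$ on $I$. Let $\rho(z)=pz_++(1-p)z_-$. The *local linear quantile smoother* is $\hat q(x)=\hat a$, where $(\hat a,\hat b)$ is any measurable minimizer of
$$\sum_{j=1}^n\rho(Y_j-a-bU_j)K(U_j),\qquad U_j=\frac{X_j-x}{h}.\tag{2.1}$$
The *local constant smoother* $\hat q_0(x)$ is obtained by fixing $b=0$. The error of an estimator $\tilde q$ is measured by
$$R(\tilde q)=E\int_I\min\{|\tilde q(x)-q(x)|,1\}\,dx.\tag{2.2}$$
The truncation limits the effect of rare, nearly empty windows. Lower bounds for (2.2) also hold without it. An interval with several such jumps can be cut into pieces, and the errors add.

We write
$$\varepsilon_n=(nh)^{-1/2},\qquad f_0=f_X(x_0),\qquad \mu_l=\int|u|^lK(u)\,du,\qquad \nu_l=\int u^lK^2(u)\,du.$$

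### 2.2 Rates of Convergence

For $z\ge0$, let
$$\bar K(z)=\int_z^\infty K(u)\,du,\qquad T(z)=\int_z^\infty uK(u)\,du.$$
Define the increasing function $\Lambda$ on $[0,\mu_1/2]$ by $\Lambda(T(z))=\bar K(z)$. In words, $\Lambda(s)$ is the mass of that tail of the kernel which has first moment $s$. The Cauchy-Schwarz inequality gives $T^2(z)\le\bar K(z)\int_z^\infty u^2K(u)\,du$. Hence, for every kernel in Condition 3,
$$\Lambda(s)/s^2\to\infty\qquad\text{as }s\to0.\tag{2.3}$$

**Theorem 1.** *Under Conditions 1–3, there are constants $c,C>0$, depending only on the model, $p$, $I$ and $K$, such that for all large $n$,*
$$c\{\Lambda(ch)+\varepsilon_n\}\le R(\hat q)\le C\{\Lambda(Ch)+\varepsilon_n\},\tag{2.4}$$
*whereas $R(\hat q_0)\le C(h^2+\varepsilon_n)$. In particular,*
$$n^{2/5}R(\hat q)\to\infty$$
*for every kernel and bandwidth in Condition 3, while $R(\hat q_0)=O(n^{-2/5})$ when $h\asymp n^{-1/5}$.*

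Minimizing (2.4) over $h$ gives the following orders.

| Kernel | Order of $\Lambda(s)$ | Best order of $R(\hat q)$ |
|---|---|---|
| Compact support | $s$ | $n^{-1/3}$ |
| Normal | $s/\sqrt{\log(1/s)}$ | $n^{-1/3}(\log n)^{-1/6}$ |
| Student, $\gamma>2$ degrees of freedom | $s^{\gamma/(\gamma-1)}$ | $n^{-\gamma/(3\gamma-1)}$ |

In mean regression these kernels differ only in the constant of the risk, and it is the local constant estimator whose minimax efficiency is zero (Fan (1992)).

### 2.3 Half-integer Values

We call $K$ *light-tailed* if its support is $[-1,1]$, or if it is the standard normal density. In these two cases put, respectively,
$$L=1\qquad\text{and}\qquad L=\sqrt{2\log\{1/(h+\varepsilon_n)\}}.$$
Let $Z_0$ and $Z_1$ be independent, with
$$Z_0\sim N\Big(0,\frac{\sigma^2\nu_0}{nh}\Big),\qquad Z_1\sim N\Big(\mu_2h,\frac{\sigma^2\nu_2}{nh}\Big),\qquad \sigma^2=\frac{p(1-p)}{f_0\tau^2}.\tag{2.5}$$

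**Theorem 2.** *Assume Conditions 1–3, and let $K$ be light-tailed. Then*
$$R(\hat q)=E\max\{|Z_0|,|Z_1|/L\}\,(1+o(1)).\tag{2.6}$$
*If moreover $\varepsilon_n=o(h/L)$, then for each fixed $t$, in probability,*
$$\hat q\Big(x_0+\frac{t\mu_2h}{L}\Big)\to\begin{cases}0,&t<-1,\\ 1/2,&|t|<1,\\ 1,&t>1.\end{cases}\tag{2.7}$$

So the estimated curve has an extra step, at a height that the response never takes.

For a kernel with support $[-1,1]$, the proof shows that $\hat q$ behaves near $x_0$ like the average of two local constant smoothers, with kernels $(1+u)K(u)$ and $(1-u)K(u)$. These kernels have means $\pm\mu_2$, so the two curves are shifted by $\mu_2h$ in opposite directions. Such shifts cancel to first order when a smooth curve is averaged. When a step function is averaged, they leave two half jumps.

The next section uses the probabilities of the two values at the jump, and their relative difference:
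$$\pi_-=P(Y=0\mid X=x_0),\qquad \pi_+=P(Y=1\mid X=x_0),\qquad \kappa=\frac{\pi_+-\pi_-}{\pi_++\pi_-}.$$
By Condition 2, $\pi_\pm>0$ and $|\kappa|<1$.

**Example 1.** (*Binary response*). Let $P(Y=1\mid X=x)=m(x)$, with $m$ twice continuously differentiable. The results apply at any interior point where $m$ crosses $1-p$ with nonzero slope. Here $\kappa=1-2p$.

**Example 2.** (*Poisson response*). Let $Y$ given $X=x$ be Poisson, with a positive and twice continuously differentiable mean $m(x)$. The quantile passes from $k$ to $k+1$ where $m$ crosses $\lambda_k$, the $(1-p)$-quantile of the Gamma$(k+1)$ distribution. The results apply if $m'\ne0$ there, and
$$\kappa=\frac{\lambda_k-k-1}{\lambda_k+k+1}.$$
The median of a gamma distribution is smaller than its mean (Chen and Rubin (1986)). Hence $\kappa\ne0$ at every such jump when $p\ge1/2$.

## 3 Modifications of the Smoother

### 3.1 Rounding and Jittering

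An obvious remedy is to round $\hat q(x)$ to the nearest integer. Denote the result by $\hat q_{\rm round}(x)$.

A second remedy is the jittering device of Machado and Santos Silva (2005). Add independent uniform variables on $(-1/2,1/2)$ to the responses, minimize (2.1), and round the intercept. Denote the result by $\hat q_{\rm jit}(x)$.

**Theorem 3.** *Assume Conditions 1–3.*

*(a) If $K$ is light-tailed, then*
$$R(\hat q_{\rm round})=E|Z_0+\kappa Z_1/L|+o(h/L+\varepsilon_n).$$

*(b) For every kernel in Condition 3,*
$$R(\hat q_{\rm jit})=E|Z_0+\kappa(\mu_1/\mu_2)Z_1|+o(h+\varepsilon_n).$$

Both estimators are integer-valued, but they misplace the jump when $\kappa\ne0$. In that case rounding leaves the rates of Theorem 2 unchanged, and the best rate after jittering is $n^{-1/3}$ for every kernel. Jittering does produce a conditional density. That density, however, changes from $\pi_-$ to $\pi_+$ exactly at the level which determines the location of the jump.

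### 3.2 Polynomials of Higher Degree

Let $\hat q_d(x)=\hat P(0)$, where $\hat P$ minimizes $\sum_j\rho(Y_j-P(U_j))K(U_j)$ over the polynomials of degree at most $d$.

**Theorem 4.** *Assume Conditions 1–3, and let $K$ have support $[-1,1]$. For every fixed $d\ge1$,*
$$R(\hat q_d)\asymp h+\varepsilon_n.$$

For these kernels, therefore, zero is the only degree that gives the rate $n^{-2/5}$. Additional smoothness of the model does not change this.

### 3.3 Smoothing the Indicators

Let $\hat F_i(x)$ be the least squares local linear smoother of $1\{Y_j\le i\}$, and put $\check q(x)=\min\{i:\hat F_i(x)\ge p\}$. Any value may be used when the fit is undefined. Inverting a smoothed distribution function is a known method; see Yu and Jones (1998) and Hall, Wolff and Yao (1999). We record its error for comparison.

**Theorem 5.** *Assume Conditions 1–3, and let $K$ have support $[-1,1]$. Then*
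$$R(\check q)=E\Big|Z_0+\frac{\mu_2F_0''(x_0)}{2\tau}h^2\Big|+o(h^2+\varepsilon_n).$$

This estimator attains the rate $n^{-2/5}$, and its bias does not involve the design density.

## 4 Concluding Remarks

For counts, the results favor fitting lines to conditional probabilities rather than to quantiles. They describe a fixed model with a shrinking bandwidth. They are therefore relevant when the window is short compared with the distance between jumps, as may be the case for Binary data, ordinal data and small counts.

The following questions are not settled here:

- the behavior under data-driven bandwidths, such as those from cross-validation;
- the exact order of the error after rounding or jittering when $\kappa=0$;
- the transition to the continuous theory when many jumps fall within one window;
- the corresponding results for additive and interaction models.

## 5 Proofs

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. For $x\in I$, write $\delta=x-x_0$, $K_j=K(U_j)$, $\theta=(a,b)$ and $e=(1,0)$. Let $g_i=f_X(F_i-p)$ on $[0,1]$, and $g_i=0$ elsewhere. Then $g_0'(x_0)=-f_0\tau$, and on $I$,
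$$g_{-1}\le-c,\qquad g_1\ge c,\qquad -g_0(x)/\delta\ge c\quad(\delta\ne0).\tag{5.1}$$
Monotonicity and finite variance of $K$ imply that $|u|^3K(u)$ is bounded.

We use the decomposition of the loss in Knight (1998). For integer $y$ it reads
$$\rho(y-v)-\rho(y)=-v\,(p-1\{y\le0\})+w(y,v),$$
where $w(y,v)=(v-y)_+$ for $y\ge1$, and $w(y,v)=(y-v)_+$ for $y\le0$. Note that $0\le w(y,v)\le\operatorname{dist}(v,[0,1])$. Thus $\hat\theta=(\hat a,\hat b)$ minimizes the convex function
$$M_n(\theta)=-aS_0-bS_1+\Pi_n(\theta),\tag{5.2}$$
where
$$S_l=\frac1{nh}\sum_jK_jU_j^l\,(p-1\{Y_j\le0\}),\qquad \Pi_n(\theta)=\frac1{nh}\sum_jK_j\,w(Y_j,a+bU_j).$$
A subgradient of $M_n$ at $\theta$ is
$$\Psi_n(\theta)=\frac1{nh}\sum_jK_j\,(1\{Y_j\le a+bU_j\}-p)\,(1,U_j).$$
Put $D_n=\sup_\theta|\Psi_n(\theta)-E\Psi_n(\theta)|$. All these quantities depend on $x$. We denote by $M$ and $\Pi$ the expectations of $M_n$ and $\Pi_n$ at the particular point $x=x_0$.

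We need a standard maximal inequality (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). For i.i.d. variables $\xi_j$, a square integrable function $k$ and a pointwise measurable VC class $\mathcal A$ of sets,
$$E\sup_{A\in\mathcal A}\Big|\frac1n\sum_j(k1_A)(\xi_j)-E(k1_A)(\xi_1)\Big|^2\le \frac{C\,Ek^2(\xi_1)}n,\tag{5.3}$$
where $C$ depends only on the VC dimension.

Four lemmas precede the proofs of the theorems.

**Lemma 1.** *The following hold uniformly in $x\in I$.*

*(a) $ED_n^2\le C\varepsilon_n^2$, and $M_n-EM_n$ has Lipschitz constant at most $D_n$.*

*(b) The values of $E\Psi_n(\theta)$ at $x$ and at $x_0$ differ by at most $C|\delta|$, for every $\theta$. Hence $EM_n-M$ has Lipschitz constant at most $C|\delta|$.*

*(c) $ES_0=-g_0(x)+O(h^2)$ and $ES_1=-g_0'(x)\mu_2h+o(h)$.*

*Further, if $x\to x_0$, then $(S_0-ES_0,S_1-ES_1)/\varepsilon_n$ is asymptotically centered normal, with covariance $f_0p(1-p)\operatorname{diag}(\nu_0,\nu_2)$.*

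**Proof.** For (a), apply (5.3) to half-planes, with $k=K(u)u^l$, $l=0,1$. The Lipschitz bounds in (a) and (b) follow by integrating $\Psi_n$ and $E\Psi_n$ along segments.

For (b), note that
$$E\Psi_n(\theta)=\int K(u)\,g_{\lfloor a+bu\rfloor}(x+hu)\,(1,u)\,du.$$
We have $|g_i(x+hu)-g_i(x_0+hu)|\le C|\delta|$, unless exactly one of the two arguments is in $[0,1]$. The exceptional $u$ form a set of length at most $2|\delta|/h$. On it $|u|\ge c/h$, so that $K(u)(1+|u|)\le Ch^2$. This gives (b).

Since $I$ is at a positive distance from 0 and 1,
$$|g_0(x+v)-g_0(x)-g_0'(x)v|\le C\min(v^2,|v|)$$
for all real $v$. Part (c) follows by symmetry of $K$ and dominated convergence. The last assertion is Lindeberg's theorem, since $K(u)(1+|u|)$ is bounded and $nh\to\infty$. □

**Lemma 2.** *There is a constant $C$ such that $\hat q(x)=q(x)$ whenever $|\delta|\ge C\{\Lambda(Ch)+D_n\}$, and $\hat q_0(x)=q(x)$ whenever $|\delta|\ge C(h^2+D_n)$.*

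**Proof.** Let $\delta>0$. The other case is symmetric, with $(0,0)$ in place of $e$. Put $\ell(u)=\alpha+\beta u$. The one-sided derivative of $EM_n$ at $e$ in the direction $(\alpha,\beta)$ is
$$\int K(u)\{g_1(x+hu)\ell_+(u)-g_0(x+hu)\ell_-(u)\}\,du.\tag{5.4}$$
By (5.1), there are $c_1\ge c_2>0$ with $-g_0(x)\ge c_2\delta$ and $g_1(x+v)\ge c_1-C\min(v^2,|v|)$ for all $v$. Also $|g_0(x+v)-g_0(x)|\le C|v|$ and $|\ell_-(u)-\alpha_-|\le|\beta u|$. Using Lemma 1(c) for the term in $\alpha_-$, we find that (5.4) is at least
$$J-C(h^2|\alpha|+h|\beta|),\qquad J=\int K\,(c_1\ell_++c_2\delta\,\ell_-).$$

We bound $J$ in two ways. First,
$$J\ge c_2\delta\int K|\ell|\ge c\,\delta\,|(\alpha,\beta)|.$$
Second, choose $z$ with $\bar K(z)=c_2\delta/(2c_1)$, and for $\beta\neq0$ let
$$\phi(u)=c_11\{u\operatorname{sign}\beta>z\}-c_2\delta/2.$$
Then $-c_2\delta\le\phi\le c_1$ and $\int K\phi=0$. Hence
$$J\ge\int K\phi\,\ell=c_1T(z)|\beta|.$$

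If the constant in the lemma is large, then $T(z)$ exceeds a large multiple of $h$. One half of $J$ then dominates $Ch|\beta|$. By (2.3), the other half exceeds $(Ch^2+D_n)|(\alpha,\beta)|$. By Lemma 1(a), every directional derivative of $M_n$ at $e$ is positive, so $e$ is the only minimizer.

For $\hat q_0$ we have $\beta=0$, and the first bound on $J$ suffices. □

**Lemma 3.** *There are $c_0,C_0>0$ with the following property. If $H-\Pi$ has Lipschitz constant at most $c_0$, then $H$ attains its minimum, and every minimizer satisfies*
$$0\le a\le1,\qquad |b|\le C_0\min(a,1-a).$$

**Proof.** Choose $u_0>0$ with $K(u_0)>0$, and let $C_0=2/u_0$. Since $\pi_+>0$,
$$\Pi(\theta)\ge c\int_{-u_0}^{u_0}(a-1+bu)_+\,du.$$
The right side is continuous and positively homogeneous in $\theta-e$. On the closed cone $\{|b|\ge C_0(1-a)\}$ it vanishes only at $e$. Hence it is at least $2c_0|\theta-e|$ there, for some $c_0>0$. Since $\Pi(e)=0$, we get $H(\theta)>H(e)$ at all other points of the cone.

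The same argument applies to the cone $\{|b|\ge C_0a\}$ and its vertex $(0,0)$, because $\pi_->0$. The complement of the two cones is bounded, and the result follows. □

The last lemma is a form of the convergence to a linear program used by Knight (2001).

**Lemma 4.** *Let $Q$ be a compact convex subset of a Euclidean space, with nonempty interior. Let $\Phi_n\ge0$ be random convex functions. Suppose that, in probability, $\Phi_n(\theta)\to0$ for each interior point $\theta$ of $Q$, and $\Phi_n(\theta)\to\infty$ for each $\theta\notin Q$. Let $W_n\to W$ in distribution, and let $\theta_n$ minimize $\Phi_n(\theta)-W_n\cdot\theta$. Then $\theta_n$ is tight. In any joint limit $(W,\theta_\infty)$, the point $\theta_\infty$ almost surely maximizes $W\cdot\theta$ over $Q$.*

**Proof.** Fix a simplex in the interior of $Q$, with center $\theta_0$, and let $\eta>0$. Given $\theta'$ at distance $\eta$ from $Q$, choose $\theta''\notin Q$ on the open segment from $\theta'$ to $\theta_0$. For all $\theta$ near $\theta'$, the point $\theta''$ is a convex combination of $\theta$ and the vertices of the simplex. So $\Phi_n(\theta)\ge\Phi_n(\theta'')-o_P(1)$, uniformly in these $\theta$.

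By compactness, $\Phi_n\to\infty$ in probability, uniformly on $\{\operatorname{dist}(\theta,Q)=\eta\}$. The criterion is bounded in probability at $\theta_0$, so convexity gives $\operatorname{dist}(\theta_n,Q)\to0$ in probability. Finally, $W_n\cdot\theta_n\ge W_n\cdot\theta-o_P(1)$ for each interior point $\theta$. Apply this to a countable dense set of such points. □

**Proof of Theorem 1.** By Lemmas 1(a) and 2 and Chebyshev's inequality,
$$P\{\hat q(x)\ne q(x)\}\le C\varepsilon_n^2/\delta^2\qquad\text{for }|\delta|\ge C\Lambda(Ch).\tag{5.5}$$
Integration gives the upper bound in (2.4). The bound for $\hat q_0$ follows in the same way. The lower bound takes three steps.

*Step 1. At $x_0$, a tilted line improves on a constant.* Put $N(\theta)=M(\theta)-M(e)$. With expectations taken at $x_0$,
$$N(\theta)=(1-a)ES_0-b\,ES_1+\Pi(\theta).$$
Let $B=\sup f_X$. By Lemma 1(c), $ES_0=O(h^2)$, and $ES_1\ge4Bc_3h$ for some $c_3>0$. Choose $z$ with $T(z)=c_3h$, and let $\theta^\circ=(1/2,1/(2z))$. This point stays bounded as $h\to0$. The corresponding line lies in $[0,1]$ for $|u|\le z$, so
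$$\Pi(\theta^\circ)\le \frac Bz\int_z^\infty(u-z)K(u)\,du\le\frac{BT(z)}z.$$
Since $T(z)\ge z\bar K(z)$, we obtain
$$N(\theta^\circ)\le Ch^2-BT(z)/z\le Ch^2-B\Lambda(c_3h).\tag{5.6}$$

*Step 2. This gain forces an integrated error of the same order.* Define
$$\Gamma(s)=\sup_\theta\{-N(\theta)-s|\theta-e|\},\qquad s\ge0.$$
The function $\Gamma$ is nonnegative and nonincreasing, and it is finite by Lemma 3. Since $\Pi\ge0$, it vanishes for $s\ge Ch$.

Let $\delta_1>0$ be a small constant, and let $\delta_0=C\varepsilon_n$, with $C$ so large that $P(D_n\le\delta_0)\ge1/2$. Take $\delta\in[\delta_0,\delta_1]$, and suppose that $D_n\le\delta$. By Lemma 1, $M_n-M$ then has Lipschitz constant at most $A\delta$, for a constant $A$. Hence, for every $\theta$,
$$N(\hat\theta)-A\delta|\hat\theta-e|\le M_n(\hat\theta)-M_n(e)\le N(\theta)+A\delta|\theta-e|.$$
The left side is therefore at most $-\Gamma(A\delta)$. On the other hand, $N(\hat\theta)+2A\delta|\hat\theta-e|\ge-\Gamma(2A\delta)$ by definition. Subtracting gives
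$$|\hat\theta-e|\ge\frac{\Gamma(A\delta)-\Gamma(2A\delta)}{3A\delta}.$$

If $\delta_1$ is small, Lemma 3 applies to $M_n$. It yields $1\ge1-\hat a\ge c|\hat\theta-e|$. Since $q(x)=1$ and $\Gamma(A\delta_1)=0$,
$$R(\hat q)\ge c\int_{\delta_0}^{\delta_1}\frac{\Gamma(A\delta)-\Gamma(2A\delta)}{\delta}\,d\delta=c\int_{\delta_0}^{2\delta_0}\frac{\Gamma(A\delta)}\delta\,d\delta\ge c\,\Gamma(2A\delta_0).$$
Inserting $\theta^\circ$ in the definition of $\Gamma$, and using (5.6) and (2.3), we get
$$R(\hat q)\ge c\Lambda(c_3h)-C\varepsilon_n.\tag{5.7}$$

*Step 3. The error is at least of order $\varepsilon_n$.* By Lemma 3, $M$ has a minimizer $\theta^*=(a^*,b^*)$, with $0\le a^*\le1$ and $|b^*|\le C_0$. For $a\in[0,1]$ we have $N(a,0)\ge-Ch^2$, so (5.6) and (2.3) imply $b^*\ne0$. The line $a^*+b^*u$ then takes integer values only on a null set. Thus $M$ is differentiable at $\theta^*$, and $E\Psi_n(\theta^*)=0$ at $x_0$.

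Let $|\delta|\le\varepsilon_n$, and put $(V_0,V_1)=\Psi_n(\theta^*)/\varepsilon_n$. By Lemma 1(b), this vector has bounded mean. An indicator differs from $p$ by at least $\min(p,1-p)$, so the eigenvalues of its covariance matrix lie in a fixed interval $[c,C]$. Its summands are uniformly $O(\varepsilon_n)$. All its subsequential limits are therefore nondegenerate normal laws. It follows that each of the two events
$$\{V_0>8C_0|V_1|\},\qquad \{-V_0>8C_0|V_1|\}$$
has probability at least $c$, uniformly in $|\delta|\le\varepsilon_n$.

By Lemma 3, $|\hat b|\le C_0$ with probability tending to one, uniformly in the same range. By convexity,
$$(\hat a-a^*)V_0+(\hat b-b^*)V_1\le0.$$
So each of the inequalities $\hat a\le a^*+1/4$ and $\hat a\ge a^*-1/4$ holds with probability at least $c$. If $a^*\le1/2$, use the first for $0<\delta\le\varepsilon_n$. Otherwise use the second for $-\varepsilon_n\le\delta<0$. In either case $R(\hat q)\ge c\varepsilon_n$. Together with (5.7), this proves (2.4).

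Finally,
$$\Lambda(ch)+\varepsilon_n\ge\Lambda(ch)^{1/5}\varepsilon_n^{4/5}=\{\Lambda(ch)/h^2\}^{1/5}n^{-2/5},$$
and the factor in braces tends to infinity by (2.3). □

**Proof of Theorem 2.** Put $r_n=h/L+\varepsilon_n$. It suffices to work along subsequences on which $(Z_0,Z_1/L)/r_n$ converges in distribution to a pair $(\zeta_0,\zeta_1)$. Let $x=x_0+tr_n$, with $t$ fixed. By Lemma 1,
$$\frac{(S_0,S_1/L)}{f_0\tau r_n}\to(t+\zeta_0,\zeta_1)\quad\text{in distribution.}\tag{5.8}$$

Use the coordinates $(a,\beta)$, with $\beta=Lb$. We check the conditions of Lemma 4 for $\Phi_n=\Pi_n/r_n$ and
$$Q=\{0\le a+\beta\le1,\ 0\le a-\beta\le1\}.$$
For fixed $\eta>0$,
$$E\,\frac1{nh}\sum_jK_j\,(1+|U_j|/L)\,1\{|U_j|>(1+\eta)L\}=o(r_n).\tag{5.9}$$
Indeed, the left side is zero for a kernel with support $[-1,1]$. For the normal kernel it is $O\{(h+\varepsilon_n)^{(1+\eta)^2}/L\}$. At an interior point of $Q$, the line lies in $[0,1]$ on $|u|\le(1+\eta)L$ for some $\eta>0$. So $\Phi_n\to0$ in probability there.

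If $(a,\beta)\notin Q$, there is a $z\in(-1,1)$ with $a+\beta z\notin[0,1]$. On an interval of small fixed length around $u=zL$, the line stays at a fixed distance from $[0,1]$. On this interval $K/r_n\to\infty$ uniformly; in the normal case $K=(h+\varepsilon_n)^{z^2+o(1)}$ there. Since $hL\to0$, with probability tending to one the interval contains at least $cnh$ observations with $Y_j=0$, and at least $cnh$ with $Y_j=1$. So $\Phi_n\to\infty$ in probability.

Now
$$aW_0+\beta W_1=\tfrac12(a+\beta)(W_0+W_1)+\tfrac12(a-\beta)(W_0-W_1).$$
Suppose that $P(|t+\zeta_0|=|\zeta_1|)=0$, which holds for almost every $t$. Lemma 4 then gives, jointly with (5.8),
$$\hat a\pm L\hat b\to1\{t+\zeta_0\pm\zeta_1>0\}.\tag{5.10}$$
If $\varepsilon_n=o(h/L)$, the same argument applies with $r_n=h/L$ and $(\zeta_0,\zeta_1)=(0,\mu_2)$. This proves (2.7).

For light-tailed kernels, $\Lambda(Ch)=O(r_n)$. By (5.5), the expected truncated error at $x_0+tr_n$ is at most $\min(1,C/t^2)$. Dominated convergence and (5.10) yield
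$$\frac{R(\hat q)}{r_n}\to\frac12\sum_\pm E\int\big|1\{t+\zeta_0\pm\zeta_1>0\}-1\{t>0\}\big|\,dt=\frac12E\big(|\zeta_0+\zeta_1|+|\zeta_0-\zeta_1|\big).$$
The limit equals $E\max(|\zeta_0|,|\zeta_1|)$, which is positive. This proves (2.6). □

**Proof of Theorem 3.** (a) Keep the notation of the preceding proof. We claim that, for almost every $t$, with probability tending to one,
$$\hat q_{\rm round}(x)=1\{S_0>\kappa|S_1|/L\}.\tag{5.11}$$
When the limit of $\hat a$ is 0 or 1, this follows from (5.10) and $|\kappa|<1$. It remains to treat the event on which $(\hat a,L\hat b)=(1/2,1/2)+o_P(1)$. The case of a negative slope follows by reflecting $u$.

On this event the fitted line reaches 1 at $z_+=(1-\hat a)/\hat b$, and reaches 0 at $-z_-$, where $z_-=\hat a/\hat b$. Both $z_\pm$ equal $L(1+o_P(1))$. Put
$$m_+=\frac1{nh}\sum_jK_j1\{Y_j=1,\,U_j>z_+\},\qquad m_-=\frac1{nh}\sum_jK_j1\{Y_j=0,\,U_j<-z_-\}.$$
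By (5.2), $(S_0,S_1)$ is a subgradient of $\Pi_n$ at $\hat\theta$. Almost surely, no nonhorizontal line contains three observations. The observations on the fitted line thus contribute $O(\varepsilon_n^2)$ to this subgradient. Also, the line stays in $(-1,2)$ for $|u|\le2L$. Using (5.9), we obtain
$$S_0=m_+-m_-+o_P(r_n),\qquad S_1/L=(1+o_P(1))(m_++m_-)+o_P(r_n).\tag{5.12}$$
In particular, $m_\pm=O_P(r_n)$.

Choose $\eta_n\to0$ so slowly that $z_\pm\ge(1-\eta_n)L$, outside an event of vanishing probability. Apply (5.3) with $k=K(u)1\{|u|\ge(1-\eta_n)L\}$, for which $Ek^2=o(h)$. Together with (5.9) and $hL\to0$, this gives
$$m_\pm=(f_0\pi_\pm+o(1))\bar K(z_\pm)+o_P(r_n).$$
Solving (5.12) for $m_\pm$, we find
$$\bar K(z_+)-\bar K(z_-)=\frac{\pi_++\pi_-}{2f_0\pi_+\pi_-}\,\big(S_0-\kappa|S_1|/L\big)+o_P(r_n).$$
A positive left side implies $z_+<z_-$, that is, $\hat a>1/2$. A negative left side implies $\hat a<1/2$. Since $P(t+\zeta_0=\kappa|\zeta_1|)=0$ for almost every $t$, (5.11) follows.

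The bound (5.5) also holds for the rounded estimator. Integrating as before,
$$R(\hat q_{\rm round})/r_n\to E\big|\zeta_0-\kappa|\zeta_1|\big|=E|\zeta_0+\kappa\zeta_1|,$$
because $\zeta_0$ is symmetric and independent of $\zeta_1$.

(b) Now let $r_n=h+\varepsilon_n$, so that (5.8) holds with 1 in place of $L$. Denote the jittered responses by $Y_j^*$, and define $\hat\theta$ and $D_n$ from them. Lemma 1(a) remains valid.

We first bound the error away from $x_0$. Let
$$G(v)=f_X(x)\{P(Y^*\le v\mid X=x)-p\}.$$
This function is continuous and nondecreasing, and $G(i+1/2)=g_i(x)$. The expected criterion is differentiable, and its gradient at $\hat\theta$ has norm at most $D_n$. By Condition 1,
$$\Big|\int K(u)u^l\,G(\hat a+\hat bu)\,du\Big|\le D_n+Ch,\qquad l=0,1.$$
Put $\Delta(u)=G(\hat a+\hat bu)-G(\hat a)$. The product $u\Delta(u)$ has constant sign, and on each half-line $|\Delta|$ is nondecreasing in $|u|$. Chebyshev's association inequality, applied on each half-line, gives
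$$\mu_1\int K|\Delta|\le\Big|\int uK\Delta\Big|\le D_n+Ch.$$
Hence $|G(\hat a)|\le C(D_n+h)$. By (5.1), $\hat q_{\rm jit}(x)=q(x)$ whenever $|\delta|\ge C(D_n+h)$. This supplies the dominating function $\min(1,C/t^2)$.

For $x=x_0+tr_n$, write the line as $1/2+r_n(\alpha+\beta u)$. Almost surely,
$$\rho(Y^*-\tfrac12-v)-\rho(Y^*-\tfrac12)=-v(p-1\{Y\le0\})+\int_0^v\big(1\{Y^*\le\tfrac12+s\}-1\{Y^*\le\tfrac12\}\big)ds.$$
Given $X$, the last integral has mean at most $v^2/2$ and second moment at most $|v|^3$. For $|v|\le1$ its mean is
$$\tfrac12\{P(Y=1\mid X)v_+^2+P(Y=0\mid X)v_-^2\}.$$
Subtract from the criterion its value at $\alpha=\beta=0$, and divide by $nhr_n^2$. The result is
$$-(\alpha S_0+\beta S_1)/r_n+H(\alpha,\beta)+o_P(1),$$
where
$$H(\alpha,\beta)=\frac{f_0}2\int K(u)\{\pi_+(\alpha+\beta u)_+^2+\pi_-(\alpha+\beta u)_-^2\}\,du.$$
Here the mean of the nonlinear part converges by dominated convergence, and its variance is $O(\varepsilon_n^2/r_n)=o(1)$.

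The function $H$ is differentiable and strongly convex. By the convexity lemma (Pollard (1991)), pointwise convergence in probability of convex functions is uniform on compact sets. So $(\hat\alpha,\hat\beta)$ converges in distribution to the minimizer of $H-\alpha W_0-\beta W_1$, where $(W_0,W_1)=f_0\tau(t+\zeta_0,\zeta_1)$. At $\alpha=0$,
$$\partial_\alpha H=\tfrac12f_0\mu_1(\pi_+-\pi_-)|\beta|,\qquad \partial_\beta H=\tfrac12f_0\mu_2(\pi_++\pi_-)\beta.$$
Minimizing first over $\beta$ shows that the limit of $\hat\alpha$ has the sign of $W_0-\kappa(\mu_1/\mu_2)|W_1|$. Thus, for almost every $t$,
$$\hat q_{\rm jit}(x)\to1\{t+\zeta_0>\kappa(\mu_1/\mu_2)|\zeta_1|\}$$
in distribution. Integration over $t$ completes the proof. □

**Proof of Theorem 4.** Put $r_n=h+\varepsilon_n$. Define $S_l$ for $l\le d$, and define $D_n$ with the sets $\{y\le P(u)\}$ in place of half-planes. These sets form a VC class, so Lemma 1(a) still holds.

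For a polynomial direction $\ell$, (5.4) is at least $(c|\delta|-Ch)\int K|\ell|$. All norms on the polynomials of degree at most $d$ are equivalent. Hence $\hat q_d(x)=q(x)$ when $|\delta|\ge C(h+D_n)$, and $R(\hat q_d)=O(r_n)$.

For the lower bound, pass to a subsequence on which $h/r_n\to\omega\in[0,1]$, and let $x=x_0+tr_n$. As in the proof of Theorem 2, Lemma 4 applies, now with
$$Q=\{P:\deg P\le d,\ 0\le P\le1\text{ on }[-1,1]\}.$$
The limiting linear functional is a positive multiple of
$$P\mapsto\int K(u)(t+\omega u)P(u)\,du+(1-\omega)\xi(P),\tag{5.13}$$
where $\xi(P)$ is centered normal with variance $\sigma^2\int K^2P^2$. By Fatou's lemma, it suffices to find an interval of $t$ on which the limiting error is positive with positive probability.

If $\omega<1$, the law of (5.13) has full support. With positive probability it is close to $P\mapsto-\int KP$, whose only maximizer in $Q$ is zero. All its maximizers then have $P(0)<1/2$, which is an error of at least $1/2$ for $t>0$.

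Let $\omega=1$. We show that every maximizer $P$ of $\int uKP$ over $Q$ has $0<P(0)<1$. By compactness, the maximizers of (5.13) then have $P(0)$ bounded away from 0 and 1 for all small $t$.

Let $P_1$ be the odd part of $P$, and let $k=\lceil d/2\rceil$. The odd parts of the members of $Q$ are exactly the odd polynomials of degree at most $2k-1$ that are bounded by $1/2$ in absolute value on $[-1,1]$. So $P_1$ maximizes $\int uKP_1$ among them.

Let $z_1,\dots,z_s$ be the zeros of $1/2-P_1$ in $(0,1]$, repeated according to multiplicity. Those in $(0,1)$ have even multiplicity. Therefore
$$P_2(u)=u\prod_{i=1}^s(z_i^2-u^2)$$
satisfies $0\le P_2\le C(1/2-P_1)$ on $[0,1]$. If $s\le k-1$, then $P_1+\eta P_2$ is admissible for small $\eta>0$ and has a larger objective value. Hence $s\ge k$.

The polynomial $1/2-P_1$ has at most $k+1$ terms. By Descartes' rule of signs, all $k+1$ coefficients are nonzero. In particular $P'(0)=P_1'(0)\ne0$. Since $0\le P\le1$ near zero, it follows that $0<P(0)<1$. □

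**Proof of Theorem 5.** Let $A_l=(nh)^{-1}\sum_jK_jU_j^l$, and write $\Psi_n(i,0)=(T_{0i},T_{1i})$. Enlarge $D_n$ so that it also bounds $|A_l-EA_l|$ for $l=0,1,2$. We still have $ED_n^2\le C\varepsilon_n^2$.

When $D_n$ is small, the least squares fit is defined, and $\hat F_i(x)-p$ has the sign of
$$T_{0i}-(A_1/A_2)T_{1i}.\tag{5.14}$$
Both $A_1/A_2$ and $T_{1i}$ are $O(h+D_n)$, uniformly in $i$. So (5.14) equals $g_i(x)+O(h+D_n)$ for all $i$, and $g_0(x)+O(h^2+D_n)$ for $i=0$. By (5.1), $\check q(x)=q(x)$ when $|\delta|\ge C(h^2+D_n)$.

Put $r_n=h^2+\varepsilon_n$ and $x=x_0+tr_n$. With probability tending to one, $\check q(x)=1\{S_0>(A_1/A_2)S_1\}$. Taylor expansion gives
$$(A_1/A_2)S_1=\tau\mu_2f_X'(x_0)h^2+o_P(r_n)$$
and
$$ES_0=f_0\tau\delta+\tau\mu_2f_X'(x_0)h^2-\tfrac12\mu_2f_0F_0''(x_0)h^2+o(r_n).$$
The terms in $f_X'$ cancel. Lemma 1 and integration over $t$, as in the proof of Theorem 2, give the result. □
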